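# A two-state POMDP for which no RNN is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Neural Networks (RNNs) are a standard way of giving memory to an agent in a Partially Observable Markov Decision Process (POMDP). A small RNN can hold the belief state exactly, so one may expect every finite POMDP to have an optimal RNN controller. In this work, we show that this is false. We construct a discounted POMDP with two states, five observations and rational parameters in which no RNN is optimal, whatever its size and its real weights. This covers all recurrent networks built from arithmetic operations, comparisons and exponentials, including ReLU networks and LSTMs. The failure can be amplified. For every $N$, there is a four-state POMDP with a very long horizon in which the optimal policy earns at least $0.99$ out of $1$ and every RNN with $N$ gates earns at most $0.01$. In both constructions, the observations depend on the control, and the number of controls is a large constant independent of $N$. In contrast, every discounted POMDP with an erasure channel has a small optimal RNN.

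## 1 Introduction

An agent that only partially observes its environment needs an internal state. Two common choices are the last few observations and controls, which gives a sliding-block controller (SBC), and the hidden state of an RNN. Ouyang [1] compared the two on three hand-crafted POMDPs and gave a small, exactly optimal RNN for each. In the experiments of [1], RNNs often did no better than SBCs, and the explanations proposed there concern training and the simplicity of the tasks.

This leaves open whether RNNs can always represent an optimal policy. There is reason to think so. The belief is a sufficient statistic, its update is a small arithmetic circuit, and one real weight can store an infinite sequence of controls. For the same reasons, the usual lower bounds do not apply. Counting memory states says nothing about a real-valued hidden state, and undecidability says nothing about real weights.

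The goal of this work is to settle the question. Throughout, an RNN is a finite circuit of arithmetic, comparison and exponential gates, applied once per observation.

1. **An optimal RNN need not exist** (Theorem 4.2). There is a fixed rational discounted POMDP with two states in which every RNN is suboptimal. Moreover, by varying one real reward of a two-state POMDP, any function of the binary observation sequences can be made the optimal response to them.
2. **The size of a useful RNN is not bounded in terms of the numbers of states, observations and controls** (Theorem 4.11). With these numbers fixed and only four states, all RNNs of a given size can miss almost the whole return. The transition probabilities and the horizon depend on that size.
3. **The boundary lies between one and two ambiguous observations** (Theorem 4.1, Corollary 4.9). If at most one observation fails to identify the state, a discounted POMDP always has an optimal RNN. With two such observations, it may have none.
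4. **The cost of accuracy is an open problem of complexity theory** (Theorem 4.15). Rational ReLU RNNs of description length $\mathrm{polylog}(1/\varepsilon)$ reach loss $\varepsilon$ in every rational discounted POMDP if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

In our examples the belief is easy to track. The difficulty lies in turning it into a control.

## 2 Related works

**Theoretical results for solving POMDPs:** Optimal discounted policies need not be implementable by a Finite-State Controller (FSC) [2]. SBCs are near-optimal under filter stability [3, 4], and Kutay et al. [5] bound the loss of any controller with a given number of memory bits from below. Papadimitriou and Tsitsiklis [6] prove PSPACE-hardness of planning when the state space grows. Madani et al. [7] prove undecidability, already without observations. Discounted instances without observations have optimal RNNs by Theorem 4.1, so hardness of planning does not itself answer our question.

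**Theoretical results for Recurrent Neural Networks:** Siegelmann and Sontag [8, 9] simulate stack machines by RNNs and store infinite advice in a real weight. We use their way of coding stacks. We also use the VC-dimension bound of Karpinski and Macintyre [10, 11], which Koiran and Sontag [12] applied to recurrent networks. Table lookup is a known hard task for RNNs of finite precision [13]. Our contribution is to force this task on an agent whose belief is a single number.

**Using Recurrent Neural Networks for POMDPs:** Besides [1], Lu et al. [14] and Zhao et al. [15] give settings in which recurrent memory succeeds, and [14] proves limitations of transformers. The closest negative result is due to Dong et al. [16]. They construct fully observed MDPs on a continuous state space whose optimal policies need large feedforward networks. They choose the dynamics freely, whereas ours must be the Bayes filter of a finite model.

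**Computing with Bellman equations:** Balaji et al. [17] simulate programs by value iteration in finite MDPs, after removing subtraction from $(\max,+,-)$-circuits. Piribauer and Baier [18] encode linear recurrences as differences of values in MDPs with a counter. Both ideas enter Section 4.2. Section 4.3 uses a competition between rare events, an idea of Freivalds [19] and of Condon and Lipton [20].

## 3 POMDPs and recurrent controllers

A POMDP has finite sets $\mathcal X,\mathcal U,\mathcal Y$ of states, controls and observations. The initial state has distribution $b_0$. Control $u_k$ yields the reward $r(x_k,u_k)$, and then
$$(x_{k+1},y_{k+1})\sim\mathcal P(\cdot,\cdot\mid x_k,u_k).$$
A policy $\pi$ chooses $u_k$ from the past controls and $y_1,\dots,y_k$. Its return is $V^\pi=\mathbb E\sum_k\gamma^k r(x_k,u_k)$, and its *loss* is $\sup_{\pi'}V^{\pi'}-V^\pi$. Unless stated otherwise, $0<\gamma<1$. A POMDP is *rational* if all these parameters are rational.

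In [1], the initial state is fixed and the observation comes from a channel $\Phi(y\mid x)$ that ignores the control. Our model takes this form if we use $(x_k,y_k)$ as the state and add a start state. In that convention, our two-state and four-state examples have at most 11 and 29 states.

### 3.1 Belief state formulation

We work with unnormalized beliefs, which are nonnegative row vectors $b$. Let $M_{u,y}(x,x')=\gamma\,\mathcal P(x',y\mid x,u)$, and let $r_u$ be the column vector $r(\cdot,u)$. The optimal value function is the unique positively homogeneous function, bounded on the simplex, that satisfies
$$V(b)=\max_u Q(b,u),\qquad Q(b,u)=b\,r_u+\sum_y V(bM_{u,y}).\tag{1}$$
For a deterministic policy $\pi$ and an observation word $w$, let $b_w$ be $b_0$ multiplied by the matrices $M_{u,y}$ along $w$. Telescoping (1) shows that the loss is a sum of nonnegative terms:
$$V(b_0)-V^\pi=\sum_{w\in\mathcal Y^*}\big(V(b_w)-Q(b_w,\pi(w))\big).\tag{2}$$

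### 3.2 RNNs for POMDPs

**Definition 3.1** (RNN). *An RNN of size $N$ has a hidden state $h_k$, which is a real vector with arbitrary initial value. A circuit with at most $N$ gates computes $h_{k+1}$ from $h_k$ and the one-hot codes of $u_k$ and $y_{k+1}$. Each gate is an input, a real constant, one of the binary operations $+,-,\times,/,\max$ (with $a/0=0$), or one of the maps $a\mapsto e^a$ and $a\mapsto\mathbb I[a>0]$. The control $u_k$ is the index of the largest of $|\mathcal U|$ designated coordinates of $h_k$, with ties broken in a fixed order.*

The definition covers networks of any depth with ReLU, sigmoid or tanh activations, LSTMs, GRUs, deterministic FSCs and the exact Bayes filter.

In the lower bounds, we also let the constants change at every step. They and $h_0$ may be random, independently of the POMDP, which covers stochastic policies. By conditioning on this randomness, it suffices to prove those bounds for deterministic constants.

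We need one result from learning theory.

**Fact 3.2** ([10]; [11, Theorem 8.14]). *Suppose a class of $\{0,1\}$-valued functions has $d$ real parameters and is evaluated by an algorithm using at most $t$ arithmetic operations, exponentials and jumps conditioned on comparisons. Then its VC dimension is $O(t^2d^2)$.*

## 4 Theoretical results

We first explain why optimal RNNs exist for the erasure channels studied in [1]. We then construct a POMDP without an optimal RNN, amplify the gap, and study the size needed for a given accuracy.

### 4.1 POMDPs with an erasure channel

An observation $y$ is *revealing* if there is a state $x(y)$ such that $\mathcal P(x',y\mid x,u)>0$ implies $x'=x(y)$. Otherwise it is *ambiguous*. An erasure channel has at most one ambiguous observation.

**Theorem 4.1.** *Every discounted POMDP with at most one ambiguous observation has an optimal ReLU RNN of size $O(|\mathcal U|+|\mathcal Y|)$, with time-invariant real weights.*

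*Proof.* Fix an optimal policy that is a function of the belief, and number the controls $0,\dots,A-1$. From a given belief, the policy plays a fixed sequence $u_0,u_1,\dots$ until a revealing observation arrives. Where necessary, extend this sequence arbitrarily to an infinite one. Encode it as
$$c=\sum_{j\ge0}(2u_j+1)(2A+1)^{-j-1}\in(0,1).$$
Then $(2A+1)c\in[2u_0+1,2u_0+2]$, and these $A$ intervals are disjoint. Hence the one-hot code of $u_0$ and the shifted code $S(c)=(2A+1)c-2u_0-1$ are computed by a ReLU network of size $O(A)$.

Start with the code for $b_0$, and let $c_y$ be the code for the point mass at $x(y)$. Update
$$c\longleftarrow\max\Big(0,\;S(c)-\sum_y\mathbb I[y_{k+1}=y]\Big)+\sum_y\mathbb I[y_{k+1}=y]\,c_y,$$
where the sums run over revealing observations. Playing the first control encoded in $c$ reproduces the optimal policy. □

### 4.2 A 2-state POMDP without an optimal RNN

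The main result of this section is the following.

**Theorem 4.2.** *Fix a rational $\gamma\in(0,1)$.*

*(a) There are a rational POMDP with two states, five observations and rewards in $[0,1]$, and a constant $C$, such that every RNN of size $N\ge2$ has loss at least $2^{-N^C}$.*

*(b) There is a POMDP with two states, five observations including $0$ and $1$, and one unspecified entry of the reward table, with the following property. For every $f:\{0,1\}^*\to\{0,1\}$, some real value of this entry makes every optimal deterministic policy play $\mathsf A_{f(w)}$ after each observation word $w\in\{0,1\}^*$. Here $\mathsf A_0$ and $\mathsf A_1$ are two fixed controls.*

The proof is constructive. We place infinitely many small intervals, called cells, on the line of posterior odds. The optimal values on successive groups of cells will be the successive configurations of a machine. The position of the belief inside a cell will be the input of that machine.

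**Stack machines.** Let $\Sigma=\{0,1,\#\}$ and $I=[1/32,1]$. Put
$$\varphi_y(\xi)=c_y(1+\xi),\qquad(c_0,c_1,c_\#)=\big(\tfrac12,\tfrac18,\tfrac1{32}\big).$$
The empty word has code $3/8$, and $\langle vy\rangle=\varphi_y(\langle v\rangle)$. We view a word as a stack with its last symbol on top, and code infinite stacks by passing to the limit. A stack with top symbol $y$ has its code in $[c_y,2c_y]$. These three intervals and $\{3/8\}$ are disjoint subsets of $I$.

A *machine* has finitely many modes and finitely many stacks over $\Sigma$. In each step, it reads its mode and the top symbol or emptiness of each stack. It then changes its mode, and pushes to, pops from or leaves each stack. Initially, one stack holds the input $v$, another holds a possibly infinite *advice* with code $\theta\in I$, and the others are empty. The initial mode is not halting. Such machines simulate Turing machines with polynomial overhead.

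Let $e_k(v)$ be $1$ if the machine accepts within $k$ steps, $-1$ if it rejects within $k$ steps, and $0$ otherwise.

A *monotone circuit* is a sequence of gates, each computing the minimum of one or two *terms* $qa+q'a'$. Here $q,q'\ge0$ are rational, and $a,a'$ are inputs or earlier gates. Its outputs are distinct gates.

**Lemma 4.3** (Machines as monotone circuits). *For every machine, there are a monotone circuit $T:\mathbb R^d\to\mathbb R^d$ with $q+q'\le1/10$ in every term, a rational $\lambda\in(0,1)$, and vectors $\sigma(\xi)\in[1,2]^d$ for $\xi\in I$, such that*
$$T^k(\sigma(\langle v\rangle))_1-T^k(\sigma(\langle v\rangle))_2=\lambda^ke_k(v)\qquad\text{for all }k,v.$$
*One coordinate of $\sigma(\xi)$ is $1+\xi$, one is $1+\theta$, and the others are rational constants. Nothing else depends on $\theta$.*

*Proof.* Represent a configuration by the vector $s$ consisting of the output $e_k$, the constant $1$, a rational label in $[0,1]$ for the mode, and the stack codes. Each choice $\alpha$ of a mode and of top symbols or emptiness defines a compact rational box $B_\alpha$. These boxes are disjoint. On configurations in $B_\alpha$, one step is a rational linear map $A_\alpha$, which we take to be the identity in halting modes.

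The $\ell_1$-distance to $B_\alpha$ has the form $\Delta_\alpha(s)=\sum_i\max(0,l_i-s_i,s_i-l_i')$. For a large integer $K$, the map
$$F(s)_i=\max_\alpha\big((A_\alpha s)_i-K\Delta_\alpha(s)\big)$$
agrees with $A_\alpha$ on each $B_\alpha$, because distinct boxes are at positive distance. Write the constants $l_i,l_i'$ as multiples of the constant coordinate. Then $F$ is built from sums, rational multiples and minima.

Represent each number $a$ by a pair with $a=a^+-a^-$. Sums and nonnegative multiples act on both components, negation swaps them, and
$$\min(a,b)=\min(a^++b^-,\;b^++a^-)-(a^-+b^-).$$
After appending a copy gate for each output, we obtain a monotone circuit $T_0$ that simulates $F$ on differences. Represent each initial coordinate $s_i\in[0,1]$ by $(1+s_i,1)$. This defines $\sigma$.

Finally, give the inputs level $0$, the internal gates levels $1,2,\dots$ in order, and all outputs a common higher level $H$. Multiply each coefficient leading from level $i$ to level $j$ by $\mu^{j-i}$. For a small rational $\mu>0$, all terms satisfy $q+q'\le1/10$. The new circuit is $T=\mu^HT_0$, and positive homogeneity gives the claim with $\lambda=\mu^H$. □

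**The tape.** Let $P-3$ be the number of gates of $T$, not counting its inputs. Put
$$g(\xi)=\xi-\tfrac1{64},\qquad\delta=\tfrac1{1280},$$
and let $\tau\in(0,1/20]$ be a rational number to be fixed later.

We call every integer a *cell*, and the cells $z\ge P$ form the *tape*. Write a tape cell as $z=(k+1)P+i$, with *layer* $k\ge0$ and *residue* $0\le i<P$. Tape cells of residue $0$ are *anchors*. Residues $1,\dots,P-3$ stand for the gates of $T$ in order. Residues $P-2$ and $P-1$ are the first and second *sum cells*.

For non-anchor tape cells and $\xi\in I$, define $D(z,\xi)$ as follows.

- In layer $0$, the output gates hold $\delta\sigma(\xi)$ and the other cells hold $\delta$.
- In layer $k\ge1$, the gates hold their values when $T$ is applied to the outputs of layer $k-1$.
- In layer $k\ge1$, the first (second) sum cell holds $\frac1{20}\sum_{j\ge0}\tau^jD(z'+jP,\xi)$, where $z'$ is the first (second) output of that layer.

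For $k\ge1$, a sum cell thus satisfies $D(z,\xi)=\frac1{20}D(z',\xi)+\tau D(z+P,\xi)$. Hence each residue $i\ne0$ has a list of one or two terms $(q,j,q',j')$ such that
$$D(z,\xi)=\min_{\text{terms of }i}\big(qD(z-j,\xi)+q'D(z-j',\xi)\big)\quad\text{for all }z\ge2P\text{ of residue }i.\tag{3}$$
In each term, $q+q'\le1/10$. Also $j,j'\ge1$, except for the pair $(q',j')=(\tau,-P)$ of a sum cell.

Let $a_1=3P-2$ and $a_2=3P-1$ be the sum cells of layer $1$, and put $E(v)=D(a_1,\langle v\rangle)-D(a_2,\langle v\rangle)$.

**Lemma 4.4** (Contents of the tape). *For every non-anchor tape cell and every $\xi\in I$,*
$$0\le D(z+P,\xi)\le D(z,\xi)\le2\delta\le g(\xi)/10.$$
*If the machine does not halt on $v$, then $E(v)=0$. If it halts within $t$ steps, then $|E(v)|\ge\frac\delta{20}(\tau\lambda)^t$, and $E(v)>0$ exactly when it accepts.*

*Proof.* The values in layer $0$ lie in $[\delta,2\delta]$, so the gates of layer $1$ are at most $2\delta/10\le\delta$. Since the circuit is monotone, induction shows that each gate is nonincreasing from layer to layer. The sum cells of layer $1$ are at most $2\delta/(20(1-\tau))\le\delta$, and they are nonincreasing afterwards because their summands are. Also $g\ge1/64=20\delta$ on $I$.

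The claims about $E$ follow from Lemma 4.3, which gives
$$E(v)=\tfrac\delta{20}\sum_{k\ge1}\tau^{k-1}\lambda^ke_k(v).\qquad□$$

Next, we describe Bellman equations that two states can realize. For odds $o\ge0$, write $W(o)=V((1,o))$ and $W_u(o)=Q((1,o),u)$.

**Lemma 4.5** (Prescribing the Bellman equation). *Suppose each control $u$ of a finite set is given an affine function $\ell_u$ with coefficients in $[-1,1]$, a number $\kappa\in[0,1)$, and numbers $p_y\ge0$, $L_y>0$ for $y\in\Sigma$. These numbers may depend on $u$, and they satisfy*
$$\sum_yp_y\le\gamma(1-\kappa),\qquad\sum_yp_yL_y\le\gamma.\tag{4}$$
*Then there is a POMDP with two states and five observations in which*
$$(1,o)M_{u,y}=p_y\,\big(1,L_y(o+\kappa)\big)\quad(y\in\Sigma),\qquad W_u(o)=\ell_u(o)+\sum_{y\in\Sigma}p_yW\big(L_y(o+\kappa)\big),\tag{5}$$
*and $|W(o)|\le(1+o)/(1-\gamma)$.*

*Proof.* Let $\mathcal X=\{0,1\}$ and $\mathcal Y=\Sigma\cup\{\bot_0,\bot_1\}$. Under $u$, state $0$ moves to $1$ with probability $\kappa$, and state $1$ stays. The new state $0$ emits $y\in\Sigma$ with probability $p_y/(\gamma(1-\kappa))$, and the new state $1$ emits it with probability $p_yL_y/\gamma$. With the remaining probability, the new state $x$ emits $\bot_x$. This gives the first identity.

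Identify $\ell_u$ with the column vector of its intercept and slope. The equation
$$\tilde V(b)=\max_u\Big(b\,\ell_u+\sum_{y\in\Sigma}\tilde V(bM_{u,y})\Big)$$
is a fixed-point equation for a $\gamma$-contraction. It has a homogeneous solution with $|\tilde V(b)|\le\|b\|_1/(1-\gamma)$. Define the rewards by
$$r_u=\ell_u-(M_{u,\bot_0}+M_{u,\bot_1})\,\tilde v,\qquad\tilde v=\big(\tilde V(1,0),\tilde V(0,1)\big)^{\mathsf T}.\tag{6}$$
The vector $bM_{u,\bot_x}$ is supported on one state, so $\tilde V(bM_{u,\bot_x})=bM_{u,\bot_x}\tilde v$. Therefore $\tilde V$ solves (1), and $V=\tilde V$. □

Cell $z\in\mathbb Z$ stands for the odds $R^{-z}\xi$ with $\xi\in I$, where $R=\max(200,2/\gamma)$. We rescale the values by
$$J(z,\xi)=R^{2z}W(R^{-z}\xi),\qquad J_u(z,\xi)=R^{2z}W_u(R^{-z}\xi).$$
A *branch* $(q,j)$ is an observation in $\Sigma$ with $p_y=qR^{-2j}$ and $L_y=R^j$. When $\kappa=0$, it contributes $qJ(z-j,\xi)$ to $J_u(z,\xi)$. A control is *based at $z$ with profile $\psi$* if $\ell_u(o)=R^{-2z}\psi(R^zo)$. Unused observations in $\Sigma$ have $p_y=0$.

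**Definition 4.6** (Description of the POMDP). *The initial belief is proportional to $(1,\frac3{8R})$. Apply Lemma 4.5 to the following controls, where the first three kinds have $\kappa=0$.*

1. *For each cell $z$ of layer $0$, a **source control** based at $z$, without branches. Its profile is $2g$ if $z=P$ and $g-D(z,\cdot)$ otherwise.*
2. *One **copy control**, with $\ell_u=0$ and the single branch $(1,P)$.*
3. *For each residue $i\neq0$ and each of its terms in (3), a **gate control**. It has $\ell_u=0$ and the branches $(q,j)$, $(q',j')$ and $\big(\frac{1-q-q'}2,P+i\big)$.*
4. *Five **reading controls**, each with profile $\frac45g$. The base $z$ and the destinations $z_y$ are given in the table, and $\kappa=R^{-z}$, $p_y=\tau R^{2(z_y-z)}$, $L_y=c_yR^{z-z_y}$.*

| control | base $z$ | $z_0$ | $z_1$ | $z_\#$ |
|---|---|---|---|---|
| $\mathsf A_1$ | 1 | 1 | 1 | 2 |
| $\mathsf A_0$ | 1 | 1 | 1 | 3 |
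| $\mathsf B_0$ | 2 | 3 | 2 | $a_2$ |
| $\mathsf B_1$ | 2 | 2 | 3 | $a_2$ |
| $\mathsf C$ | 3 | 2 | 2 | $a_1$ |

*Choose $\tau$ so small that (4) holds and every reading control satisfies*
$$\frac1{1-\gamma}\sum_yp_y\big(1+L_y(o+\kappa)\big)\le R^{-2z}\,\frac{1+R^zo}{2000}\qquad\text{for all }o\ge0.\tag{7}$$

We record three facts about this definition.

1. Such a $\tau$ exists, independently of $\theta$. Branches with $j\ge1$ contribute at most $1/R\le\gamma/2$ to each sum in (4). All other contributions to (4), and the left side of (7), are proportional to $\tau$.
2. At its own base, a reading control pushes the observation onto the stack coded by $\xi$. Indeed, (5) gives
$$J_u(z,\xi)=\tfrac45g(\xi)+\tau\sum_{y\in\Sigma}J\big(z_y,\varphi_y(\xi)\big).\tag{8}$$
3. Every control is available at every belief. The anchors make the agent use the intended ones, because the third branch of a gate control reaches an anchor only from a cell of the right residue.

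**Lemma 4.7** (Optimal value function). *We have $J(z,\cdot)=2g$ at anchors and $J(z,\cdot)=g-D(z,\cdot)$ at the other tape cells. At a cell $z\in\{1,2,3\}$, the controls based at $z$ have $0.75g\le J_u\le0.85g$, and all other controls have $J_u\le0.7g$.*

*Proof.* Let $\bar J$ equal the claimed values on the tape, $0.85g$ on the cells $1,2,3$, and $0.7g$ on all other cells. By Lemma 4.4, $\bar J\ge0.9g$ on the tape. Moreover, $0.7g\le\bar J\le g$ at every non-anchor cell.

*Step 1: source and reading controls.* Let $u$ be based at $z$. By (5), (7) and the bound on $|W|$, we have $W_u(o)\le R^{-2z}\bar\psi(R^zo)$ for all $o\ge0$. Here $\bar\psi$ is the profile for a source control, and $\bar\psi(\xi)=\frac45g(\xi)+\frac{1+\xi}{2000}$ for a reading control. In both cases,
$$\bar\psi(\xi)\le2\xi-\tfrac1{100}\qquad\text{for all }\xi\ge0.\tag{9}$$
At another cell $z'$, this gives
$$J_u(z',\xi)\le R^{2(z'-z)}\big(2R^{z-z'}\xi-\tfrac1{100}\big).$$
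For $z'>z$ the right side is at most $0$. For $z'<z$ it is at most $2\xi/R\le4g/R$. So $J_u\le0.7g$ away from the base.

At its base, a source control has $J_u=\bar J$. A reading control has $|J_u-0.8g|\le(1+\xi)/2000\le g/20$ there. Thus $J_u\le\bar J$ at every cell for both kinds.

*Step 2: copy and gate controls.* Let $\bar J_u$ be the value obtained by using $\bar J$ in place of $J$ in the branches of $u$. We show that $\bar J_u\le\bar J$.

For the copy control, $\bar J_u(z,\cdot)=\bar J(z-P,\cdot)$. This equals $0.7g$ for $z<P$ and is at most $0.85g$ for $P\le z<2P$. For $z\ge2P$ it is at most $\bar J(z,\cdot)$ by Lemma 4.4, with equality at anchors.

For a gate control of residue $i$, first let $z\ge2P$ have residue $i$. Then $z-P-i$ is an anchor, and (3) gives
$$\bar J_u(z,\cdot)=g-qD(z-j,\cdot)-q'D(z-j',\cdot)\le\bar J(z,\cdot),$$
with equality for a minimizing term. At any other cell, $z-P-i$ is not an anchor, so $\bar J_u\le g/2+2g/10=0.7g$.

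*Step 3: upper bound.* Let $\eta\ge0$ be the least number such that
$$R^{-2z}(J-\bar J)(z,\xi)\le\eta\,(1+R^{-z}\xi)\qquad\text{for all }z\in\mathbb Z,\ \xi\in I.$$
It is finite by Lemma 4.5. Write $o=R^{-z}\xi$. For copy and gate controls, Step 2 and (4) give
$$R^{-2z}(J_u-\bar J)(z,\xi)\le\eta\sum_yp_y(1+L_yo)\le\gamma\eta\,(1+o).$$
For the other controls, the left side is at most $0$ by Step 1. Hence $\eta\le\gamma\eta$, so $J\le\bar J$.

*Step 4: lower bound.* Define $\eta'$ in the same way for $\bar J-J$, using only tape cells. It is again finite. In layer $0$, the source controls give $J\ge\bar J$. At every later tape cell and every $\xi$, Step 2 provides a control with $\bar J_u=\bar J$ whose branches stay on the tape. The same estimate gives $\eta'\le\gamma\eta'$, so $J=\bar J$ on the tape.

The claim about the cells $1,2,3$ follows from Steps 1 and 2 and $J\le\bar J$. □

We can now identify the rewards (6). At $o=0$, source and reading controls have negative value by (9). The others have value $W(0)\sum_yp_y$, with $\sum_yp_y<1$. This forces $\tilde v_0=W(0)=0$. The equation at $b=(0,1)$ gives
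$$\tilde v_1=\max_u\frac{\text{slope of }\ell_u}{1-\sum_yp_yL_y}.$$
The advice $\theta$ enters only the intercept of one source control. Therefore **exactly one reward depends on $\theta$, and the POMDP is rational when $\theta$ is rational.**

Say that a deterministic policy *computes $f$ up to length $n$* if it plays $\mathsf A_{f(w)}$ after every observation word $w\in\{0,1\}^*$ of length at most $n$.

**Lemma 4.8** (Optimal policy). *Let $m(n)$ and $t(n)$ be nondecreasing, with $m(n)$ even. Suppose that, for binary words $w$ and $s$, the machine halts on $w\#s\#$ if and only if $|s|=m(|w|)$, and then within $t(|w|)$ steps. Define $f$ by*
$$f(w)=1\iff\exists s_1\forall s_2\cdots\forall s_{m(|w|)}:\text{ the machine accepts }w\#s\#.$$
*There is a constant $K$ such that every deterministic policy that does not compute $f$ up to length $n$ has loss at least $2^{-K(n+m(n)+t(n)+1)}$.*

*Proof.* Put $G(v)=J(2,\langle v\rangle)-J(3,\langle v\rangle)$. By Lemma 4.7, $G$ is bounded, one of $\mathsf B_0,\mathsf B_1$ is optimal in cell $2$, and $\mathsf C$ is optimal in cell $3$. Subtracting the corresponding instances of (8) gives
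$$G(v)=\tau\Big(E(v\#)+\max\big(-G(v0),-G(v1)\big)\Big).$$

Fix $w$, and write $m=m(|w|)$ and $t=t(|w|)$. On the words $w\#s$ with $|s|>m$, the term $E$ vanishes. Thus $\sup|G|\le\tau\sup|G|$ over these words, and $G=0$ on them. For $|s|=m$, we get $G(w\#s)=\tau E(w\#s\#)$.

For $|s|<m$, the value $G(w\#s)$ is positive if one of its two successors has a negative value, and negative if both have positive values. Since $m$ is even, backward induction and Lemma 4.4 show that $G(w\#)>0$ exactly when $f(w)=1$, and that
$$|G(w\#)|\ge\tfrac\delta{20}\,\tau^{m+1}(\tau\lambda)^t.$$

By (8), $J_{\mathsf A_1}(1,\langle w\rangle)-J_{\mathsf A_0}(1,\langle w\rangle)=\tau G(w\#)$. By Lemma 4.7, every other control is worse than both by at least $g/20\ge\delta$. So $\mathsf A_{f(w)}$ is the unique optimal control at the odds $\langle w\rangle/R$.

Now let $w$ be a shortest binary word after which the policy does not play $\mathsf A_{f(w)}$. Along $w$ it has played only $\mathsf A_0$ and $\mathsf A_1$, so (5) gives $b_w=b_0(0)\,\tau^{|w|}\,(1,\langle w\rangle/R)$. The term of $w$ in (2) is therefore at least
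$$b_0(0)\,\tau^{|w|}R^{-2}\min\big(\delta,\ \tau|G(w\#)|\big),$$
which proves the claim. □

*Proof of Theorem 4.2.* In both parts we take $m=0$, so the machine runs forever on $w\#s\#$ when $s$ is nonempty.

(b) Let the advice list the values of $f$, ordered by the length of the argument and then lexicographically. On input $w\#\#$, the machine finds the entry of $w$ and accepts or rejects accordingly. The machine does not depend on $f$, so only one reward does. Lemma 4.8 shows that a deterministic policy of loss zero computes $f$ up to every length.

(a) Use empty advice, so that the POMDP is rational. Let $f$ be table lookup. If $w=w'a$ with $|w'|=2^k$ and $|a|=k$, then $f(w)$ is the bit of $w'$ at the binary address $a$. For words of other lengths, $f(w)=0$. A machine computes $f$ in polynomial time $t$.

Suppose an RNN of size $N$ computes $f$ up to length $n=2^k+k$. Its control after $w'a$ is computed from $a$ in $O(Nk)$ operations. This computation has at most $N(k+1)$ real parameters, namely the hidden state after $w'$ and the constants of the next $k$ steps. As $w'$ varies, the indicator that this control is $\mathsf A_1$ runs through every Boolean function of $a\in\{0,1\}^k$. Fact 3.2 gives
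$$2^k=O(N^4k^4).$$
This fails for $k=\lceil5\log_2N\rceil+k_0$, where $k_0$ is a large absolute constant. So no RNN of size $N$ computes $f$ up to the corresponding length $n=O(N^5)$. By Lemma 4.8, its loss is at least $2^{-N^C}$ for a suitable $C$. A rational increasing affine map brings the rewards into $[0,1]$ and only changes $C$. □

Two consequences follow. The first shows that Theorem 4.1 is sharp in the model of [1].

**Corollary 4.9.** *There is a finite rational discounted POMDP with a fixed initial state, a control-independent channel and two observations in which no RNN is optimal.*

*Proof.* Take the POMDP of Theorem 4.2(a) with discount $\gamma^3$, and store the last observation in the state as in Section 3. Replace each step by three steps with discount $\gamma$, during which the channel displays a three-bit code of that observation. The two added steps ignore the control and give no reward. The optimal return is unchanged. Composing three updates of an optimal RNN would give an optimal RNN for the original POMDP. □

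The second covers architectures whose memory grows, such as softmax attention over the whole history.

**Corollary 4.10.** *Consider countably many deterministic algorithms, each with finitely many real parameters. Suppose each chooses its control after $n$ observations with polynomially many of the operations in Fact 3.2. Then there is a discounted two-state POMDP, with one possibly irrational reward, in which none of them is optimal for any parameter values.*

*Proof.* By Fact 3.2, each algorithm misses some Boolean function on $\{0,1\}^n$ for every large $n$. Assign a different such length to each algorithm, and let $f$ agree with the missed function at that length. Apply Theorem 4.2(b). □

### 4.3 A 4-state POMDP in which RNNs of a given size earn almost nothing

The loss in Theorem 4.2 is very small. In this section, we show that two more states turn it into almost the whole return. As in the last example of [1], an episode pays at most one reward, equal to $+1$ or $-1$, on entering a final state.

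**Theorem 4.11.** *There is a finite control set with the following property. For every $N\ge2$ and $\varepsilon\in(0,1)$, there is a POMDP with these controls, four states, seven observations, rational probabilities and total reward in $\{-1,0,1\}$, such that*

- *the optimal expected return exceeds $1-\varepsilon$, and*
- *every RNN of size $N$ has expected return at most $\varepsilon$.*

*This holds without discounting, and for all discount factors sufficiently close to $1$.*

We call the POMDP of Theorem 4.2(a) with $\gamma=1/2$ the *base POMDP*. A *test* is a run of it, started from $b_0$, that ends at each step with probability $1/2$. If it ends at state $x$ and control $u$, it is passed with probability $r(x,u)$.

A policy $\pi$ passes a test with probability $V^\pi/2$. Let $v$ be the optimal passing probability. By Theorem 4.2(a), there is $v'\in[0,v)$ such that every RNN of size $N$ passes with probability at most $v'$, from any initial hidden state.

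We will force the agent to pass many tests in a row. Choose, in this order,

- an integer $n\ge1$ with $(v'/v)^n\le\varepsilon^2/12$;
- an integer $t$ with $\mathbb P[\mathrm{Bin}(t,\frac12)<n]\le\varepsilon^2v^n/12$;
- a rational $\rho$ with $0<\rho\le\varepsilon\,10^{-t}v^n/6$, and put $\omega=10^{-t}\rho^{n-1}/2$;
- a rational $\zeta$ with $\varepsilon\omega v^n/6\le\zeta\le\varepsilon\omega v^n/3$.

**Definition 4.12** (Description of the POMDP). *Add to the base POMDP a decoy state, an absorbing final state, a control $\mathsf{stop}$, and observations $\mathsf{pass}$ and $\mathsf{new}$.*

*The process runs in rounds, the first starting at time $0$. A round starts in a state drawn from $b_0$ with probability $\omega$, and in the decoy otherwise. A reset emits $\mathsf{new}$. It leads to the final state with probability $\zeta$ and starts another round otherwise. A base control $u$ acts as follows.*

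- *At $x\in\{0,1\}$, with probability $1/2$, the next state and observation are those of the base POMDP. With probability $r(x,u)/2$, the observation is $\mathsf{pass}$ and the state is redrawn from $b_0$. Otherwise there is a reset.*
- *At the decoy, with probability $1/2$, the observation is uniform on the five base observations. With probability $\rho/2$, it is $\mathsf{pass}$. In both cases the state stays. Otherwise there is a reset.*

*The control $\mathsf{stop}$ leads to the final state, with reward $+1$ from $\{0,1\}$ and $-1$ from the decoy. All other rewards are zero, and the final state always emits $\mathsf{new}$.*

The POMDP has no counter for the number of passed tests. The decoy plays that role, since it is initially far more likely than $\{0,1\}$ and it takes $n$ passes to rule it out.

**Lemma 4.13** (Expected return of the optimal policy). *Some policy has undiscounted expected return greater than $1-\varepsilon$.*

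*Proof.* Play each test optimally, and stop right after the $n$-th pass of a round. A round then pays $+1$ with probability $p_+=\omega v^n$. It pays $-1$ with probability $p_-\le\rho^n\le\varepsilon p_+/3$. Otherwise it almost surely ends in a reset. The expected return is
$$\frac{p_+-p_-}{1-(1-p_+-p_-)(1-\zeta)}\ge\frac{p_+-p_-}{p_++p_-+\zeta}\ge\frac{1-\varepsilon/3}{1+2\varepsilon/3}>1-\varepsilon.\qquad□$$

**Lemma 4.14** (Expected return of an RNN). *For every discount factor $\beta\in(0,1]$, every RNN of size $N$ has expected return at most $\varepsilon$.*

*Proof.* Fix the constants of the RNN, and condition on the history at the start of a round. Let $S$ be the prefix-free set of observation words within this round after which the RNN first plays $\mathsf{stop}$. Let $P_+(w)$ and $P_-(w)$ be the probabilities of $w$ when the round starts from $b_0$ and from the decoy, respectively. Up to a discount factor of at most $1$, the expected reward of the round is
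$$\sum_{w\in S}\beta^{|w|}\big(\omega P_+(w)-(1-\omega)P_-(w)\big).$$
We distinguish three cases.

*Words with fewer than $n$ passes and length at most $t$.* Here $(1-\omega)P_-(w)\ge10^{-t}\rho^{n-1}/2=\omega$. These terms are nonpositive.

*Words with fewer than $n$ passes and length greater than $t$.* Fewer than $n$ tests end during the first $t$ steps of such a word. Their total $P_+$-probability is at most $\mathbb P[\mathrm{Bin}(t,\frac12)<n]$.

*Words with at least $n$ passes.* At the start of any test, take the current hidden state as the initial state, set the inputs for the three added symbols to zero, and ignore the score of $\mathsf{stop}$. This gives an RNN of size $N$ for the base POMDP. It agrees with the original RNN until the test ends or the latter stops. The starting state of the test is drawn afresh, so the conditional probability of passing is at most $v'$. These words therefore have total $P_+$-probability at most $(v')^n$.

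By the choice of $n$ and $t$, each round has conditional expected reward at most $\omega\varepsilon^2v^n/6\le\varepsilon\zeta$. The expected number of rounds is at most $1/\zeta$. □

*Proof of Theorem 4.11.* The base POMDP does not depend on $N$ or $\varepsilon$, so neither does the control set. The undiscounted claim follows from Lemmas 4.13 and 4.14. By dominated convergence, the policy of Lemma 4.13 still earns more than $1-\varepsilon$ when $\beta$ is close to $1$. □

For a fixed $\beta<1$, returns are continuous in the model parameters, uniformly over policies. The gap therefore persists, with $2\varepsilon$ in place of $\varepsilon$, on an open set of POMDPs.

### 4.4 Size of near-optimal RNNs

In the POMDP of Theorem 4.2(a), loss $\varepsilon$ requires size at least $(\log_2(1/\varepsilon))^{1/C}$. We now ask whether more is needed. A *rational ReLU RNN* has a rational initial state, and its update is a fixed feedforward ReLU network of any depth with rational weights. Its *description length* is the number of bits that specify it.

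**Theorem 4.15.** *The following statements are equivalent.*

1. *$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
2. *For every rational discounted POMDP, loss at most $\varepsilon$ is achieved by rational ReLU RNNs of description length polynomial in $\log(1/\varepsilon)$ as $\varepsilon\to0$. The polynomial may depend on the POMDP.*
3. *Statement 2 holds for POMDPs with two states and five observations.*

*Proof.* Assume 1. For some $H=O(\log(1/\varepsilon))$, any policy that is optimal for the first $H$ steps has loss at most $\varepsilon$. Given $H$ in unary and a history, such a control is computable in polynomial space by depth-first search over continuations. It is therefore computed by Boolean circuits of size polynomial in $H$. A ReLU network can keep the last $H$ observations and controls in a shift register, initially blank, and simulate these circuits. This proves 2, and 2 implies 3.

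Assume 3. By [21], the indicator $f$ of any language in PSPACE has the form in Lemma 4.8 with polynomial $m$ and $t$ and empty advice. In the resulting POMDP, every deterministic policy of loss below some $2^{-\mathrm{poly}(n)}$ computes $f$ up to length $n$. By assumption, a rational ReLU RNN of description length $\mathrm{poly}(n)$ does so.

Each update lengthens the numbers in its hidden state, written over a common denominator, by only polynomially many bits. Hence $n$ updates can be simulated in polynomial time. Using the description of the RNN as advice gives $f\in\mathrm{P/poly}$. □

In particular, a lower bound that is superpolynomial in $\log(1/\varepsilon)$ for any fixed rational discounted POMDP would prove $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

## 5 Conclusion

In this work, we showed that RNNs do not contain an optimal policy for every finite POMDP, even with two states and arbitrary real weights. With four states, no size determined by the numbers of states, observations and controls guarantees a constant fraction of the optimal return. The erasure channels of [1] belong to a special class in which an optimal RNN always exists.

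The negative results have the following limits.

- The POMDPs are hand-crafted and have many controls. We make no claim about typical environments or about training.
- In a fixed discounted POMDP, large enough RNNs still come arbitrarily close to the optimum.
- The large gap of Theorem 4.11 uses very small probabilities and a very long horizon.

Several questions remain open. We do not know whether the POMDPs of some fixed size with no optimal RNN form a set of positive measure. We also do not know whether the gap of Theorem 4.11 can occur with fewer states, or whether Theorem 4.15 extends to real weights.
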